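# The spectral simplex method can take $d^{\Omega(d)}$ iterations under every ordering of the rows

Claude

*Autonomous unpublished manuscript*

**Abstract** The spectral simplex method optimizes the spectral radius over a product family of nonnegative $d\times d$ matrices by replacing the first non-optimal row with the best available one. We construct families of positive matrices, with polyhedral uncertainty sets of polynomial description length, on which it makes $d^{\Omega(d)}$ iterations. The bound holds for maximization and minimization, from the standard initial matrix, and from all but an exponentially small fraction of the vertices. It holds for every ordering of the rows, even one chosen anew in each recursive call. Conversely, suppose the vertices have positive integer entries at most $2^L$, where $L\ge 2d$. Then the method with a fixed ordering, started at a vertex, makes fewer than $(3d^4L)^d$ iterations. We also show that the worst case on a Boolean cube of positive matrices is exactly $2^d-1$ iterations, which answers a question of Protasov. Finally, maximization over digraphs with prescribed in-degrees takes $2^{\Omega(d)}$ iterations for suitable degrees, ordering and initial graph. The lower bounds do not cover the steepest-row and greedy variants of the method.

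**Keywords** Nonnegative matrix · Spectral radius · Product family · Pivoting rule · Lower bound · Spectrum of a graph

**Mathematics Subject Classification** 15B48 · 90C26 · 90C60

## 1 Introduction

We study the number of iterations of the spectral simplex method, which maximizes or minimizes the spectral radius over sets of the following kind.

**Definition 1** Let $\mathcal F_1,\dots,\mathcal F_d\subset\mathbb R^d_+$ be finite sets or polytopes, called *uncertainty sets*. The *product family* $\mathcal A=\mathcal F_1\times\dots\times\mathcal F_d$ is the set of matrices whose $i$th row lies in $\mathcal F_i$ for each $i$.

The method was proposed by Nesterov and Protasov [11] and developed by Protasov [12], who extended it to polyhedral sets and sparse matrices and proved finite termination. An iteration computes the leading eigenvector $v$ of the current matrix and finds the first row whose scalar product with $v$ can be improved. It then replaces this row with the best element of its uncertainty set. Remark 3 of [12] records the lack of a satisfactory bound on the number of iterations, and suspects that the truth is exponential in $d$. Question 2 there asks for the complexity when the matrices are positive and each $\mathcal F_i$ has two elements.

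Akian, Gaubert, Grand-Clément and Guillaud [1] have since shown that the maximization problem for finite sets is solvable in polynomial time by the ellipsoid method. Variants that correct the steepest row, or all rows at once (the greedy method), were studied in [1, 3].

The closest lower bounds we know concern linear programming and Markov decision processes. Following Klee and Minty [8], Melekopoglou and Condon [10] proved an exponential bound for policy iteration with a particular ordering of the states. For $n$ states with $k$ actions each, a bound of order $k^{n/2}$ is known for a specially designed rule that does not select the best action [2]. Exponential bounds for simultaneous switching appear in [4, 14].

Examples of Klee–Minty type depend on a badly chosen ordering. Randomizing the order gives the subexponential algorithms of Kalai [7] and of Matoušek, Sharir and Welzl [9]; see [5] for lower bounds on them. On a Boolean cube a good ordering even needs at most $d$ iterations (Proposition 1 below). One might therefore expect reordering to repair the spectral simplex method.

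We show that for polyhedral uncertainty sets it does not, and that the worst case is more than exponential in $d$. A single family, described by polynomially many bits, forces $2^{\Omega(d\log d)}$ iterations under all orderings. An upper bound shows that the order $d\log d$ is sharp for positive data of polynomial bit length.

Section 2 describes the rules and states these two theorems. Section 3 treats the Boolean cube. The lower and upper bounds are proved in Sects. 4 and 5, and Sect. 6 deals with graphs.

We write $a_i$ for the $i$th row of $A$, $\rho(A)$ for its spectral radius, $e_i$ for the basis vectors, $e$ for the vector of ones, and $(\cdot,\cdot)$ for the scalar product. The symbol $\log$ denotes the binary logarithm.

## 2 The method. Statement of the results

### 2.1 Definitions and notation

The elements of a finite uncertainty set are also called its vertices. A *vertex of $\mathcal A$* is a matrix whose rows are vertices. Let $A$ be irreducible, with leading eigenvector $v>0$. The *gain* of row $i$ is
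$$r_i=\max_{b\in\mathcal F_i}(b-a_i,v)\quad\text{for maximization},\qquad r_i=\max_{b\in\mathcal F_i}(a_i-b,v)\quad\text{for minimization}.$$
The row is *optimal* if $r_i=0$. Otherwise a *pivot* in row $i$ replaces $a_i$ with a vertex at which this maximum is attained. Ties are broken arbitrarily. We count iterations as pivots.

We use two facts from [12, Proposition 1 and Lemma 2]. A matrix whose rows are all optimal with respect to a positive leading eigenvector solves the problem. In a positive family, every pivot strictly improves the spectral radius.

The *standard initial matrix* is that of [12, Sect. 3.4]. If $\mathcal F_i$ is finite, its $i$th row is the mean of $\mathcal F_i$. If $\mathcal F_i$ is a polytope, this row is the mean of $d$ vertices, the $j$th of which maximizes the $j$th coordinate.

### 2.2 Recursive rules

The following procedure makes all rows in a set $S$ optimal.

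*Procedure* $\mathrm{Opt}(S)$.

1. If $S$ is empty, return. Otherwise choose $p\in S$.
2. Call $\mathrm{Opt}(S\setminus\{p\})$.
3. If row $p$ is optimal, return. Otherwise pivot in row $p$ and call $\mathrm{Opt}(S)$.

A *recursive rule* is any way of making the choices in $\mathrm{Opt}(\{1,\dots,d\})$. The choices may be random, and may depend on the whole family and on the history.

Always choosing $p=\max S$ gives the method of [12], which pivots in the first non-optimal row. We call it the *smallest index rule*. Each renumbering of the rows gives another recursive rule. On a Boolean cube without ties, a uniformly random choice of $p$ is the Random-Facet rule, which makes at most $e^{2\sqrt d}$ pivots in expectation [6].

### 2.3 The main theorems

**Theorem 1** *Let $t,g$ be positive integers with $m=tg\ge2$, let $d=m+g$, and let $L\ge\max\{2d,1600\}$ be divisible by 4. For maximization, and likewise for minimization, there is a product family of positive $d\times d$ matrices with the following properties.*

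(a) *It has $g$ one-element uncertainty sets. The other $m$ are polytopes, each given by at most $gL^t+2d$ linear inequalities with $O(L)$-bit integer coefficients. All vertices have integer entries in $[1,2^L]$, and all entries are within one percent of the same number.*

(b) *Every recursive rule makes at least*
$$\Big(\frac{L}{24\,m\log L}\Big)^{m-1}$$
*pivots from the standard initial matrix. The same holds from every vertex in a set that does not depend on the rule and contains more than a fraction $1-m2^{1-m}$ of all vertices.*

**Theorem 2** *Let $d\ge2$ and $L\ge2d$. Suppose the vertices of a product family have integer entries in $[1,2^L]$, and $m$ of its uncertainty sets have more than one element. Then the smallest index rule, started at any vertex, makes fewer than $(3d^4L)^m$ pivots, for maximization and for minimization.*

For fixed $t$ and $g$, the worst case of the smallest index rule thus lies between $L^{m-1-o(1)}$ and $O(L^m)$. Taking instead $t=1$ and $L=d^2$ gives the following.

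**Corollary 1** *For every even $d\ge40$ there is a positive polyhedral family, of description length polynomial in $d$, on which every recursive rule makes at least $(d/(24\log d))^{d/2-1}$ pivots from the initial matrices in Theorem 1. For such $d$, the worst case of the smallest index rule, over vertex starts and families with integer vertex entries in $[1,2^{d^2}]$, is $2^{\Theta(d\log d)}$.*

## 3 The Boolean cube

We first answer Question 2 of [12]. The counting mechanism is that of [8, 10]. Here it is realized by Perron eigenvectors, with bounded entries and no auxiliary rows.

**Theorem 3** *Let $d\ge2$. For positive families with two-element uncertainty sets, the largest number of pivots made by the smallest index rule from a vertex is $2^d-1$, for maximization and for minimization. This number is attained with entries in $\{1,\dots,5\}$. The same examples take $2^d-1$ pivots from the standard initial matrix.*

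*Proof* No matrix is visited twice, which gives the upper bound. For maximization take the rows
$$a_j=3e+s_j(e_j-e_{j+1})\quad(j<d),\qquad a_d=3e+s_de_d,\qquad s_j\in\{-2,1\}.$$
Let $Av=\lambda v$ with $v>0$. Put $y_j=v_j-v_{j+1}$ for $j<d$, and $y_d=v_d>0$. Then $\lambda v_j=3(e,v)+s_jy_j$, so the best choice in row $j$ maximizes $s_jy_j$. Subtracting consecutive equations gives
$$(\lambda-s_j)y_j=-s_{j+1}y_{j+1}.\tag{1}$$
All row sums are at least 4, so $\lambda>s_j$. Therefore $y_j\ne0$, and $y_j>0$ exactly when an even number of $s_{j+1},\dots,s_d$ are positive.

Let $b_j\in\{0,1\}$ be the parity of the number of positive terms among $s_j,\dots,s_d$. Row $j$ is optimal if and only if $b_j=1$, and a pivot in row $j$ flips $b_1,\dots,b_j$. Each pivot of the smallest index rule therefore increases $\sum_jb_j2^{j-1}$ by one. Starting from $s=(-2,\dots,-2)$, we get $2^d-1$ pivots.

The standard initial matrix has all $s_j=-\frac12$. At each moment of the run above, the rows not yet pivoted form a final segment on which $y_j>0$. Changing their $s_j$ from $-2$ to $-\frac12$ affects no sign in (1) and leaves them non-optimal. So the sequence of pivots is the same.

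For minimization, replace the last row with $3e-s_de_d$ and put $y_j=v_{j+1}-v_j$ for $j<d$. Now $\lambda v_j=3(e,v)-s_jy_j$. The best choice again maximizes $s_jy_j$, and (1) is unchanged. ∎

No example on a Boolean cube can survive renumbering. The proof uses the ranking of facets familiar from [7].

**Proposition 1** *For any positive family with two-element uncertainty sets and any initial vertex $A$, there is a numbering of the rows under which the smallest index rule makes at most $d$ pivots.*

*Proof* Consider maximization; the other case is symmetric. We show by induction that any set $S$ of rows can be ordered so that $\mathrm{Opt}(S)$, started at $A$, makes at most $|S|$ pivots. Let $\omega_i$ be the largest spectral radius obtainable from $A$ by changing rows in $S\setminus\{i\}$. Put last a row $p$ with the largest $\omega_p$.

By induction, the value $\omega_p$ is reached within $|S|-1$ pivots. If row $p$ is then pivoted, the new matrix and all later ones have spectral radius above every $\omega_i$. They differ from $A$ in all rows of $S$. Only one matrix does so, and hence no further pivot occurs. ∎

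## 4 The lower bound for polyhedral uncertainty sets

### 4.1 The idea of the construction

All uncertain rows play the same role. The best choice in row $i$ records the binary order of magnitude of each difference $v_j-v_i$. Optimal rows have equal coordinates in $v$, and a non-optimal row lags behind them in proportion to its gain.

Suppose that all rows of $S$ except $p$ are optimal, and we pivot in $p$. The lag of $p$ shrinks so much that every record of it becomes out of date. *All* rows of $S$ are now non-optimal, with gains reduced by at most a polynomial factor. With $L$-bit data we can afford about $L/\log L$ such reductions, and the number of pivots obeys Pascal's recurrence.

### 4.2 The family

Put $K=L/2$, $\beta=100m$ and $\Lambda=\beta d$. Thus $K$ is even and $K\ge\max\{d,800\}$. Let $c$ be the even continuous function on $[-1,1]$ with $c(0)=0$ and with slope
$$\tau_k=2^{k-K}\quad\text{on}\quad\Big[\frac{k-1}K,\frac kK\Big],\qquad k=1,\dots,K.$$
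It is convex, and $0\le c<1$. Define
$$\psi(x)=\max_{|w|\le1}\big(wx-c(w)\big),\qquad D(w,x)=\psi(x)-wx+c(w)\ge0.$$
The function $\psi$ is even, nonnegative and 1-Lipschitz, with $\psi(0)=0$. The function $D$ is 2-Lipschitz in $x$.

Partition $\{1,\dots,m\}$ into groups $G_1,\dots,G_g$ of size $t$. For $i>m$, let $\mathcal F_i=\{\beta e\}$. For $i\le m$, let $\mathcal F_i$ consist of the rows
$$a=\beta e+\sum_{j=1}^m w_j(e_j-e_i)-\sum_{h=1}^g z_he_{m+h},\tag{2}$$
where
$$w_i=0,\qquad |w_j|\le1,\qquad \sum_{j\in G_h}c(w_j)\le z_h\le t.$$
Every entry differs from $\beta$ by at most $m=\beta/100$. We call $\delta(a)=\sum_hz_h$ the *deficiency* of the row.

In terms of the coordinates of $a$, the parameters are $w_j=(a,e_j)-\beta$ for $j\ne i$ and $z_h=\beta-(a,e_{m+h})$. The only further constraint is that the first $m$ coordinates sum to $m\beta$. Since $c$ is a maximum of $L$ affine functions, $gL^t+2d$ inequalities suffice to describe $\mathcal F_i$.

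Call a row a *grid point* if all $w_j$ are multiples of $1/K$ and all $z_h$ are at their lower bounds. Each of the $(2K+1)^{m-1}$ grid points is a vertex, because the slope of $c$ changes at every interior multiple of $1/K$. Conversely, at a vertex each $z_h$ is at one of its two bounds and each $w_j$ is a multiple of $1/K$, since otherwise the row could be moved in two opposite directions. In particular, a vertex that is not a grid point has $\delta\ge t\ge1$.

After multiplication by $K2^K$, all vertices have positive integer entries, none exceeding $101mK2^K\le2^L$. The inequalities can then be written with $O(L)$-bit integers. This proves part (a) of Theorem 1. Scaling does not affect the method, so we continue with (2).

### 4.3 Auxiliary facts

We consider maximization until the end of the section. For any matrix of the family, the last $g$ coordinates of the leading eigenvector are equal. We normalize them to 1, so that $\lambda=\rho(A)=\beta(e,v)$. Comparing each row with $\beta e$ gives
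$$|v_i-1|\le0.01,\qquad 0.99\Lambda\le\lambda\le1.01\Lambda.\tag{3}$$

Put $\Psi(y)=\sum_{j\le m}\psi(v_j-y)$. For $i\le m$, the maximum of $(b,v)$ over $\mathcal F_i$ is $\lambda+\Psi(v_i)$. If the current row $a_i$ has parameters $w_{ij}$, then
$$r_i=\Psi(v_i)-\sum_{j\le m}w_{ij}(v_j-v_i)+\delta(a_i)=\sum_{j\le m}D(w_{ij},v_j-v_i)+\sigma_i.\tag{4}$$
Here $\sigma_i=\delta(a_i)-\sum_jc(w_{ij})$ is nonnegative and does not depend on $v$.

**Lemma 1** *If $D(w,x)=0$, $\;2^{1-K}<|x|\le1$ and $|x'|\le|x|/4$, then $D(w,x')\ge|x|/(4K)$.*

*Proof* By symmetry let $x>0$. Choose $k$ with $x/2\le\tau_k<x$. The function $u\mapsto ux-c(u)$ strictly increases on $[-1,k/K]$, so its maximizer $w$ is at least $k/K$. Hence $c(w)-c(w-1/K)\ge\tau_k/K$. Using the point $w-1/K$ in the definition of $\psi(x')$, we obtain $D(w,x')\ge(\tau_k-x')/K\ge x/(4K)$. ∎

**Lemma 2** *For all $i,j\le m$,*
$$\frac{|r_i-r_j|}{2\Lambda}\le|v_i-v_j|\le\frac{2|r_i-r_j|}{\Lambda}.$$

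*Proof* We have $\lambda v_i=\lambda+\Psi(v_i)-r_i$, and therefore
$$r_j-r_i=\lambda(v_i-v_j)-\big(\Psi(v_i)-\Psi(v_j)\big).$$
The function $\Psi$ is $m$-Lipschitz, and $\Lambda/2\le\lambda-m\le\lambda+m\le2\Lambda$ by (3). ∎

**Lemma 3** *Suppose a pivot is made in row $p$, with gain $r$, and let $r_i'$ be the gains afterwards. Then*
$$r_p'+\sum_{i\le m,\ i\ne p}|r_i'-r_i|\le r/16.$$

*Proof* Let $A'=\beta ee^T+E$ be the new matrix, with leading eigenvalue $\lambda'$ and normalized eigenvector $v'$. The vector $\Delta=v'-v$ is supported on the first $m$ coordinates, and $\lambda'-\lambda=\beta(e,\Delta)$. Subtracting $A'v=\lambda v+re_p$ from $A'v'=\lambda'v'$ gives
$$\lambda'\Delta=re_p+(\lambda'-\lambda)(e-v)+E\Delta.$$
By (3), the middle term has $\ell_1$-norm at most $m^2\|\Delta\|_1$. Each of the first $m$ columns of $E$ has $\ell_1$-norm at most $2m$. Since $m^2+2m\le0.03\Lambda$, it follows that $\|\Delta\|_1\le2r/\Lambda$.

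Evaluate (4) for the rows of $A'$. At the old vector $v$ it gives $r_i$ for $i\ne p$ and zero for $i=p$. Passing to $v'$ changes these values, in total absolute value, by at most
$$2\sum_{i\ne j}\big(|\Delta_i|+|\Delta_j|\big)\le4m\|\Delta\|_1\le\frac{8r}{100d}\le\frac r{16},$$
where the sum is over $i,j\le m$. ∎

**Definition 2** A set $S\subset\{1,\dots,m\}$ is *$\theta$-loaded* at a matrix $A$ if the following holds. After any sequence of pivots in rows of $S$, starting at $A$ and possibly empty, every row of $S$ not pivoted in that sequence has gain at least $\theta$.

Subsets of a $\theta$-loaded set are $\theta$-loaded. The next lemma shows that correcting the last non-optimal row of a set loads the whole set again.

**Lemma 4** *Let $S\subset\{1,\dots,m\}$ with $|S|\ge2$. Suppose that all rows of $S$ are optimal except row $p$, whose gain is $r>4\Lambda2^{-K}$. Then $S$ is $r/(8\Lambda K)$-loaded after a pivot in row $p$.*

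*Proof* Fix $i\in S\setminus\{p\}$, and let $x=v_p-v_i$ before the pivot. By Lemma 2 and (3),
$$2^{1-K}<\frac r{2\Lambda}\le|x|\le1.$$
Both row $i$ and the new row $p$ maximize the scalar product with this $v$. By (4), their parameters satisfy $D(w_{ip},x)=D(w_{pi},-x)=0$.

By Lemma 3, the sum of the gains over $S$ is at most $r/16$ after the pivot. By the same lemma, further pivots in $S$ cannot increase this sum. So Lemma 2 shows that every later eigenvector $\tilde v$ satisfies
$$|\tilde v_p-\tilde v_i|\le\frac r{8\Lambda}\le\frac{|x|}4,$$
as long as the pivots stay in $S$. Until row $i$ is replaced, (4) and Lemma 1 bound its gain from below by
$$D(w_{ip},\tilde v_p-\tilde v_i)\ge\frac{|x|}{4K}\ge\frac r{8\Lambda K}.$$
The term $D(w_{pi},\tilde v_i-\tilde v_p)$ gives the same bound for row $p$ until it is replaced again. ∎

### 4.4 Proof of Theorem 1

It remains to prove (b). Rows $m+1,\dots,d$ are always optimal, and choosing one of them in $\mathrm{Opt}$ merely removes it from $S$. We may therefore assume that the outermost call is $\mathrm{Opt}(\{1,\dots,m\})$. Put
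$$\theta_k=2^{-K}(8\Lambda K)^k.$$
Note that $\theta_k>4\Lambda2^{-K}$ for $k\ge1$.

*Step 1. If $|S|=s\ge1$ and $S$ is $\theta_k$-loaded, then $\mathrm{Opt}(S)$ makes at least $\binom{s-1+k}{k}$ pivots.*

For $s=1$ or $k=0$ the bound is 1, and it holds because some row has positive gain. Otherwise we use induction on $s+k$. Whichever $p$ is chosen, $S\setminus\{p\}$ is $\theta_k$-loaded, so the first inner call makes at least $\binom{s-2+k}{k}$ pivots.

This call does not change row $p$. When it ends, that row has gain at least $\theta_k$ and the other rows of $S$ are optimal. By Lemma 4, the pivot in $p$ leaves $S$ $\theta_{k-1}$-loaded. The second inner call therefore makes at least $\binom{s-2+k}{k-1}$ pivots. Adding the two bounds completes the induction.

*Step 2. The bound in (b) holds whenever each of the first $m$ rows of the initial matrix has deficiency at least $\zeta=2^{-K/2}/K$.*

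Let $p$ be the row chosen in the outermost call. When the first inner call ends, row $p$ is still the initial one and all other rows are optimal. Since $\Psi\ge0$, formula (4) and Lemma 2 give $r_p\ge\zeta-2mr_p/\Lambda$. Hence $r_p\ge\zeta/2$.

Let $k=\lfloor K/(8\log K)\rfloor-2$. As $K\ge800$, we have
$$k\ge\frac K{12\log K}\ge\frac L{24\log L}.$$
Moreover, $8\Lambda K=800mdK\le K^4$, so
$$\theta_{k+1}\le2^{-K}K^{4(k+2)}K^{-4}\le2^{-K/2}K^{-4}\le\zeta/2.$$
By Lemma 4, the set $\{1,\dots,m\}$ is $\theta_k$-loaded after the pivot in $p$. By Step 1, the number of remaining pivots is at least
$$\binom{m-1+k}{m-1}\ge\Big(\frac km\Big)^{m-1}\ge\Big(\frac L{24\,m\log L}\Big)^{m-1}.$$

*Step 3. The initial matrices.*

The deficiency is affine and nonnegative on $\mathcal F_i$. A vertex maximizing a coordinate $j\le m$, $j\ne i$, has $|w_j|=1$, and hence deficiency at least $c(1)\ge1/K$. So each uncertain row of the standard initial matrix has deficiency at least $1/(Kd)\ge\zeta$.

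Next, $c(1/2)\ge\tau_{K/2}/K=\zeta$. A vertex of $\mathcal F_i$ with deficiency below $\zeta$ is therefore a grid point with all $|w_j|<1/2$. The proportion of such vertices is at most
$$\Big(\frac{K-1}{2K+1}\Big)^{m-1}<2^{1-m}.$$
A union bound over the $m$ rows proves (b) for maximization.

*Step 4. Minimization.*

Replace every row $a$ with $2\beta e-a$, keeping its parameters and its deficiency. Part (a) and formulas (3) and (4) are unchanged. The identity in Lemma 2 becomes $\lambda v_i=\lambda-\Psi(v_i)+r_i$, and the term $re_p$ in Lemma 3 changes sign. Both lemmas estimate only absolute values, so the whole argument applies. ∎

## 5 The upper bound

We show that one row can be pivoted only polynomially many times between pivots in later rows. The argument is a vector version of the product potential used for Newton's method in fractional optimization [13]. Throughout this section the assumptions of Theorem 2 hold and $H=2^L$. Note that $2d^2\le H$.

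**Lemma 5** *Let $A$ be a vertex of the family, with leading eigenvector normalized by $v_j=1$. If row $j$ is not optimal, then $H^{-2d^2}\le r_j\le H^{2d}$.*

*Proof* All coordinates of $v$ are at most $H$, so $r_j\le dH^2\le H^{2d}$.

For the lower bound, let $\lambda=\rho(A)$ and let $y$ be a column of the adjugate of $\lambda I-A$. By the Perron–Frobenius theorem it is a positive leading eigenvector. Its coordinates are integer polynomials in the algebraic integer $\lambda$, which has degree at most $d$.

The conjugates of $\lambda$ are eigenvalues of $A$, so their moduli are at most $dH$. Expanding the minors, we see that the conjugates of each $y_i$ have moduli at most $(d-1)!\,(2dH)^{d-1}\le H^{2d-2}$.

For a suitable vertex $b$ of $\mathcal F_j$ we have $r_jy_j=\pm(b-a_j,y)$. This is a nonzero algebraic integer of degree at most $d$, whose conjugates have moduli at most $H^{2d}$. Their product is a nonzero integer, so $r_jy_j\ge H^{-2d(d-1)}$. It remains to divide by $y_j\le H^{2d}$. ∎

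**Lemma 6** *Suppose the smallest index rule makes $N$ pivots in row $j$ during a period with no pivot in a later row. Then $N+1\le3d^4L$.*

*Proof* Consider maximization. Let $A_n$ be the matrix just before the $n$th of these pivots. Let $\lambda_n$ be its spectral radius and $u_n$ its leading eigenvector, with $j$th coordinate 1. Let $b_n$ be the entering row and $\gamma_n=(b_n,u_n)-\lambda_n$ the gain. The numbers $\lambda_n$ strictly increase.

We claim that $u_{n+1}\le u_n$. The rows of $A_n$ before $j$ are optimal, and the rows after $j$ do not change. Hence
$$(A_{n+1}u_n)_i\le\lambda_n(u_n)_i<\lambda_{n+1}(u_n)_i,\qquad i\ne j.$$
Suppose that $\kappa=\max_i(u_{n+1})_i/(u_n)_i$ exceeds 1. It is then attained at some $i\ne j$, and
$$\lambda_{n+1}(u_{n+1})_i\le\kappa(A_{n+1}u_n)_i<\lambda_{n+1}(u_{n+1})_i.$$
This contradiction proves the claim.

For $n<N$, let $\Delta_n\ge0$ be the vector $u_n-u_{n+1}$ with its $j$th coordinate replaced by $\lambda_{n+1}-\lambda_n$. Let $\hat b_n$ be $b_n$ with its $j$th coordinate replaced by 1. Since $(b_n,u_{n+1})=\lambda_{n+1}$, we have $\gamma_n=(\hat b_n,\Delta_n)$. So we can give $n$ a label $i\in\{1,\dots,d\}$ such that
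$$(\hat b_n)_i(\Delta_n)_i\ge\gamma_n/d.$$

Let $l>n$ and put $\xi=(\hat b_l)_i/(\hat b_n)_i$. Monotonicity and the choice of $b_n$ give
$$\gamma_l\le(b_l,u_{n+1})-\lambda_{n+1}=(b_l,u_n)-\lambda_n-(\hat b_l,\Delta_n)\le\gamma_n\Big(1-\frac\xi d\Big).$$
Consequently,
$$\frac{(\hat b_l)_i\,\gamma_l^d}{(\hat b_n)_i\,\gamma_n^d}\le\xi\exp(-\xi)\le\exp(-1).$$

By Lemma 5, the quantity $(\hat b_n)_i\gamma_n^d$ lies between $H^{-2d^3}$ and $H^{2d^2+1}$. Each label is therefore used at most
$$1+(2d^3+2d^2+1)L\ln2\le1+2.2\,d^3L$$
times. Thus $N+1\le2+d+2.2\,d^4L\le3d^4L$.

For minimization, $\lambda_n$ decreases, and the same comparison with the smallest ratio shows that $u_n$ increases. Reversing the signs in the definitions of $\gamma_n$ and $\Delta_n$ again gives $\gamma_n=(\hat b_n,\Delta_n)$ and $\gamma_l\le\gamma_n-(\hat b_l,\Delta_n)$. The rest is unchanged. ∎

*Proof of Theorem 2* Let $T_j$ be the largest number of consecutive pivots confined to rows $1,\dots,j$, with $T_0=0$. If $\mathcal F_j$ has one element, then $T_j=T_{j-1}$. Otherwise Lemma 6 gives $T_j+1\le3d^4L\,(T_{j-1}+1)$. Hence $T_d<(3d^4L)^m$. ∎

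*Remark 1* The restriction to recursive rules in Theorem 1 matters. By Lemma 3, pivoting in the row of largest gain multiplies the sum of the gains in our family by at most $1-15/(16m)$. We leave two questions open.

**Question 1.** *Can finite uncertainty sets of polynomial size force $2^{\Omega(d)}$ pivots under every ordering of the rows?*

**Question 2.** *Is there a rule for selecting the row that needs only polynomially many pivots, in $d$ and $L$, on all families covered by Theorem 2?*

## 6 Application to graphs with prescribed in-degrees

Problem 2 of [12, Sect. 7.1] asks for the largest spectral radius of a digraph with given in-degrees $n_1,\dots,n_d$. The uncertainty sets used there, which allow loops, are
$$\mathcal F_i=\{x\in[0,1]^d:\ (x,e)\le n_i\}.$$
A pivot places the ones of row $i$ at the $n_i$ largest coordinates of $v$.

For positive degrees this problem is solved by sorting. If $n_1\ge\dots\ge n_d$, place the ones of row $i$ in the first $n_i$ columns. The leading eigenvector is then positive and non-increasing, so every row is optimal. Nevertheless, the spectral simplex method can be slow.

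**Theorem 4** *For each $d\ge7$ there are in-degrees $n_1,\dots,n_d$ and a strongly connected initial digraph with these in-degrees from which the smallest index rule for maximization makes at least $2^{\lfloor(d-1)/6\rfloor}-1$ pivots. During these pivots the graphs stay strongly connected and each entering row is uniquely determined.*

*Proof* Let $m=\lfloor(d-1)/6\rfloor$. For $k=1,\dots,m$ take two vertices $f_k,h_k$ and a set $P_k=\{p_k,p_k',q_k,q_k'\}$. Let $Z\ne\emptyset$ be the set of remaining vertices, and put
$$P=P_1\cup\dots\cup P_m,\qquad U_k=P_1\cup\dots\cup P_{k-1},\qquad B_k=P\cup\{f_l,h_l:\ l\ge k\}.$$
For $s\in\{-1,1\}^m$, define a matrix by the following table.

| Row | Columns containing ones |
|---|---|
| $f_k$, if $s_k=1$ | $U_k\cup\{p_k,p_k'\}$ |
| $f_k$, if $s_k=-1$ | $U_k\cup\{q_k,q_k'\}$ |
| $h_k$ | $U_k\cup\{p_k,q_k\}$ |
| $p_1,\ p_1'$ | $B_1\cup Z$ |
| $q_1,\ q_1'$ | $B_1$ |
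| $p_k,\ p_k'$ for $k\ge2$ | $B_k\cup\{h_{k-1}\}$ |
| $q_k,\ q_k'$ for $k\ge2$ | $B_k\cup\{f_{k-1}\}$ |
| $z\in Z$ | $\{p_1\}$ |

The row sums do not depend on $s$, and we take them as the in-degrees. Every row has a one in a column from $P$, every row from $P$ has a one in column $p_1$, and row $p_1$ consists of ones. So the matrix is irreducible. Let $\lambda$ and $v>0$ be its leading eigenvalue and eigenvector.

Strict inclusion between the supports of two rows implies strict inequality between the corresponding coordinates of $v$. Hence the coordinates on $P_k$ exceed those on $P_{k+1}$, and the coordinates on $P$ exceed all others. Also $v_{p_k}=v_{p_k'}$ and $v_{q_k}=v_{q_k'}$. For $y_k=v_{p_k}-v_{q_k}$, the table gives
$$\lambda y_1=\sum_{z\in Z}v_z>0,\qquad \lambda^2y_{k+1}=\lambda(v_{h_k}-v_{f_k})=-s_ky_k.$$

Thus $y_k\ne0$. Row $f_k$ has $4k-2$ ones, so its unique best choice in the whole uncertainty set is the one with $s_k=\operatorname{sign}y_k$.

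Give $f_m,\dots,f_1$ the numbers $1,\dots,m$, and start from $s=(-1,\dots,-1)$. The smallest index rule changes no other row until these $m$ rows are optimal. Their signs obey the same recurrence as in (1), so the counting argument of Theorem 3 gives $2^m-1$ pivots. ∎
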